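# THE PRICE OF TRUTHFUL COMPRESSION: SHARP MESSAGE COMPLEXITY AND A ZONOTOPE DICHOTOMY FOR PUBLIC DECISIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A compressed valuation that serves all priced menus also supports an approximately truthful mechanism. A designer who chooses the encoder and the mechanism together might hope to need far less information. We determine how much is needed for public decisions with finitely many outcomes and linear valuations. With lotteries allowed, small welfare loss $\varepsilon$ and deviation gain $\delta\le\varepsilon$ require exactly

$$r\log_2(1/\varepsilon)+\tfrac{\kappa}{2}\log_2(\varepsilon/\delta)+O(1)$$

bits per agent. Here $r$ is the dimension of the outcome polytope, and $\kappa$ is the dimension left after all segment summands are removed. Thus finite messages are compatible with exact truthfulness and arbitrarily small welfare loss if and only if the polytope is a zonotope. For deterministic mechanisms the second term at least doubles, and it exactly doubles for every 0/1 feasibility system. With $m\ge3$ outcomes and $b$-bit values, exact truthfulness and a small constant welfare loss force each agent to send $(m-1)b-O(1)$ bits, essentially her whole type. Lower bounds also hold for expected deviation gains and for interactive protocols. The converses combine the incentive constraints of two agents through a weak-type singular integral estimate.

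## 1 INTRODUCTION

The messages in a mechanism must identify a good decision, and they must let each agent pursue her interests without lying. The first task needs only coarse information when some welfare loss is acceptable. We ask how much more the second task needs.

The starting point is *The Price of Compressing Preferences* (Anonymous, 2027), henceforth PCP. That paper shows that regret $\delta$ on all priced menus costs $r\log_2(1/\delta)+O(1)$ bits, and that such a representation yields an approximately truthful Groves mechanism. It explicitly leaves aside lower bounds for a single mechanism. Its converse uses an adversarial menu, whereas a mechanism designer controls the menus and may align them with the encoder's cells. We identify exactly when such an alignment is possible and what it costs when it is not.

Earlier work points in both directions. For single-parameter agents, dominant strategies often cost nothing beyond the message constraint itself (Blumrosen et al., 2007; Blumrosen & Feldman, 2013). Incentives can, however, constrain real-valued message spaces (Reichelstein, 1984; Green & Laffont, 1986) and increase the communication needed for a *fixed* decision rule (Fadel & Segal, 2009; Dobzinski & Ron, 2021; Rubinstein et al., 2021). Separations for approximate welfare maximization are known as the number of items grows (Papadimitriou et al., 2008; Assadi et al., 2020; Dobzinski et al., 2022; Qiu, 2026). The special role of binary decisions goes back to Gibbard (1977) and Roberts (1979); see also Barberà et al. (1998). Roberts' theorem is the closest ancestor of our impossibility result, but it concerns exactly truthful deterministic rules on an unbounded, unrestricted domain. To our knowledge, no earlier result determines the tradeoff between messages, welfare and incentives for multidimensional public decisions, even with two agents and three outcomes.

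Our upper bound combines familiar ingredients: threshold mechanisms and regularized Groves mechanisms over lotteries (Dobzinski & Dughmi, 2009; Huang & Kannan, 2012). Its factor $1/2$ is the one that appears in polyhedral approximation of convex bodies (Dudley, 1974). The main work is the converse, which must cover every encoder, allocation rule and payment rule. It uses the convexity of indirect utility (Rochet, 1987) and a difference-quotient estimate of the kind developed by Bouchut & Crippa (2013).

**Contributions.** First, we introduce the *incentive dimension* $\kappa$ and determine the optimal alphabet size, jointly in $\varepsilon$ and $\delta$, for every outcome polytope. Second, we characterize when exact truthfulness survives finite compression. Third, we prove the missing single-mechanism converse to PCP: for unrestricted valuations over three or more outcomes, one deterministic mechanism needs as many bits as a representation for all menus, up to an additive constant. Fourth, we extend the converse to finite-precision types, average-case objectives and interaction.

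## 2 THE MECHANISM TASK AND ITS INCENTIVE DIMENSION

There are $n\ge2$ agents with quasilinear utilities and a finite outcome set $\mathcal X$. As in PCP's linear model, type $\theta$ has valuation $v_\theta(x)=\langle\theta,\psi(x)\rangle$. The features $\psi(x)\in\mathbb R^r$ are common to all agents. We discard strategically null directions, so that

$$P:=\operatorname{conv}\psi(\mathcal X)$$

has dimension $r\ge1$. Its support function is $h(w):=\max_{q\in P}\langle w,q\rangle$. Types lie in a bounded Borel set $\Theta\subset\mathbb R^r$ containing a neighborhood of the indifferent type $0$. Unrestricted valuations in $[0,1]^m$, taken modulo constants, are the case where $P$ is a simplex and $r=m-1$.

A mechanism consists of Borel encoders $E_i:\Theta\to Z_i$, a Borel allocation rule $q:\prod_iZ_i\to P$, and Borel payments $p_i:\prod_iZ_i\to\mathbb R$. A point of $P$ is the expected feature vector of a lottery. The mechanism is *deterministic* if $q$ takes values in $\psi(\mathcal X)$. Write $u_i(\theta_i;z)=\langle\theta_i,q(z)\rangle-p_i(z)$ and define

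$$\begin{aligned}
\operatorname{gain}_i(\theta_i,z_{-i})&:=\sup_{z_i}u_i(\theta_i;z_i,z_{-i})-u_i(\theta_i;E_i(\theta_i),z_{-i}),\\
\operatorname{loss}(\theta)&:=h\Big(\sum_i\theta_i\Big)-\Big\langle\sum_i\theta_i,\ q(E(\theta))\Big\rangle .
\end{aligned}$$

The mechanism is *$\delta$-dominant-strategy incentive compatible* ($\delta$-DSIC) if every gain is at most $\delta$. It is *$\varepsilon$-efficient* if every loss is at most $\varepsilon$. Let $K^{\rm lot}(\varepsilon,\delta)$ be the least value of $\max_i|Z_i|$ among mechanisms with both properties. Define $K^{\rm det}(\varepsilon,\delta)$ likewise for deterministic mechanisms. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $\psi,\Theta,n$.

A *zonotope* is a Minkowski sum of finitely many segments. Each segment represents a yes/no decision that can be made independently of the others, once lotteries are available.

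**Definition 2.1 (Incentive dimension).** *The incentive dimension $\kappa$ is the least dimension of a polytope $Q$ such that $P$ is the Minkowski sum of $Q$ and a zonotope.*

Thus $\kappa=0$ exactly when $P$ is a zonotope. The converse needs a description of $\kappa$ in terms of edges.

For a unit vector $\nu$, call $a\in\nu^\perp$ *generic* if every feature difference orthogonal to $a$ is a multiple of $\nu$. Generic points form a relatively open dense cone in $\nu^\perp$. The face of $P$ maximizing a generic $a$ has the form $[\xi_a,\xi_a+\ell_\nu(a)\nu]$ with $\ell_\nu(a)\ge0$. For all $w\in\mathbb R^r$ near $a$,

$$h(w)=\langle\xi_a,w\rangle+\ell_\nu(a)\,\langle\nu,w\rangle_+ . \tag{1}$$

Call $\nu$ *unbalanced* if $\ell_\nu$ is not constant on generic points. Let $U$ be the span of the unbalanced directions.

**Proposition 2.2 (Edge characterization).** *We have $\kappa=\dim U$. Moreover, $P=Q+\sum_k[0,d_k]$, where $Q$ is a polytope in a translate of $U$ and each $d_k$ is an edge vector of $P$.*

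Every edge of a triangular face is unbalanced. Indeed, perturb a vector exposing the triangle, keeping it orthogonal to that edge. The perturbation can expose either the edge or the opposite vertex. This gives the nonzero values of $\kappa$ below.

| Decision problem | $P$ | $r$ | $\kappa$ |
|---|---|---|---|
| Two outcomes | segment | $1$ | $0$ |
| $m\ge3$ outcomes, unrestricted values | simplex | $m-1$ | $m-1$ |
| Any subset of $d$ projects, additive values | cube | $d$ | $0$ |
| At most $k$ of $d$ projects, $1\le k<d$ | truncated cube | $d$ | $d$ |
| An ordering of $d$ unit jobs, linear delay costs | permutahedron | $d-1$ | $0$ |

The proof of Proposition 2.2 is in Appendix A.1.

## 3 TRUTHFULNESS COSTS HALF THE INCENTIVE DIMENSION

Without incentive constraints, welfare loss $\varepsilon$ requires on the order of $\varepsilon^{-r}$ labels. The main theorem gives the additional factor caused by incentives. Call the features *binary* if $\psi(\mathcal X)$ is affinely isomorphic to a set of 0/1 vectors. This covers additive values over any feasible family of project sets.

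**Theorem 3.1 (Message complexity of truthful public decisions).** *There is $\varepsilon_0>0$ such that, for all $0<\delta\le\varepsilon\le\varepsilon_0$,*

$$K^{\rm lot}(\varepsilon,\delta)\asymp\varepsilon^{-r}\Big(\frac\varepsilon\delta\Big)^{\kappa/2},
\qquad
K^{\rm det}(\varepsilon,\delta)\ge c\,\varepsilon^{-r}\Big(\frac\varepsilon\delta\Big)^{\kappa}. \tag{2}$$

*The deterministic bound is attained up to a constant factor if $\kappa=r$ or the features are binary. Both lower bounds hold for each agent's alphabet separately, even if all other agents report their types exactly.*

When $\kappa=r$, the two complexities are $(\varepsilon\delta)^{-r/2}$ and $\delta^{-r}$. The latter is the order of PCP's covering number for all-menu regret $\delta$. Tailoring a representation to one deterministic mechanism therefore saves only $O(1)$ bits, even if the welfare tolerance stays fixed as $\delta\downarrow0$. In that regime lotteries save half of the bits, and no construction saves more.

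**Corollary 3.2 (Zonotope dichotomy).** *Let $0<\varepsilon\le\varepsilon_0$. If $P$ is a zonotope, then $K^{\rm lot}(\varepsilon,0)\asymp\varepsilon^{-r}$. Otherwise, every agent has infinitely many labels in every $\varepsilon$-efficient, exactly DSIC mechanism.*

For example, $d\ge2$ unconstrained projects can be chosen truthfully from finite messages with arbitrarily small loss. Forbidding the single outcome in which all projects are built creates a positive welfare loss that no finite alphabet removes.

Both results are proved in Appendix A.3, using the tools of the next section.

## 4 WHAT TWO AGENTS' INCENTIVES FORCE A LABEL TO REVEAL

One agent's incentives cannot explain Theorem 3.1. She can be made exactly truthful by letting her choose from a menu priced by the others' coarse reports. The obstruction arises because two agents must both be content with the same public outcome.

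Let $B$ be the open unit ball in $\mathbb R^r$. A *potential* is a finite-valued supremum of affine functions on $\mathbb R^r$ with slopes in $P$. For a potential $f$, define the gap

$$\Gamma_f(y,q):=\sup_{y'}\{f(y)+\langle q,y'-y\rangle-f(y')\}.$$

The indirect utility of a menu is a potential. If type $y$ selects allocation $q$ from that menu, then $\Gamma_f(y,q)$ is at most her regret.

**Lemma 4.1 (Approximate choices are approximate gradients).** *For every potential $f$ and Borel map $q:B\to P$,*

$$\|q-\nabla f\|_{L^1(B)}^2\le C\int_B\Gamma_f(y,q(y))\,dy .$$

*In particular, if $\Gamma_f(y,q(y))\le t\,|q(y)-\nabla f(y)|$ almost everywhere, then $\|q-\nabla f\|_{L^1(B)}\le Ct$.*

In the next theorem, $y$ is the type of the compressed agent and $u$ is the type of an opponent. The efficient allocation is $q^*(u,y):=\nabla h(u+y)$, defined almost everywhere.

**Theorem 4.2 (Two-agent rigidity).** *There are $\eta,c>0$, depending only on $P$, with the following property. Let $q:B\times B\to P$ be Borel and depend on $y$ only through a Borel label with $K$ values. Let $\Phi,\Psi$ be Borel functions such that $\Phi(\cdot,y)$ and $\Psi(u,\cdot)$ are potentials for all $u,y\in B$. If $\sigma>0$ and, in $L^1(B\times B)$,*

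$$\|q-\nabla_u\Phi\|_1\le\sigma,\qquad\|q-\nabla_y\Psi\|_1\le\sigma,\qquad\|q-q^*\|_1\le\eta,$$

*then $K\ge c\,\sigma^{-\kappa}$.*

The tolerance $\eta$ does not shrink with $\sigma$. Coarse efficiency is enough to force fine resolution.

To see the idea, take an unbalanced $\nu$ and generic points $a,a'$ with $\ell_\nu(a)\ne\ell_\nu(a')$. Let $R(y)$ be the difference between the $\nu$-components of the allocation when the opponent is near $a$ and near $a'$. This number depends only on the label. Efficiency makes it close to a nonconstant affine function of $\langle\nu,y\rangle$, but still allows a coarse staircase.

The opponent's incentives express $R$ in a second way, through a component of the allocation *orthogonal* to $\nu$. A step in the staircase would then be a jump in the allocation tangent to the hyperplane across which it occurs. The compressed agent's incentives forbid such jumps. Appendix A.2 makes this quantitative for arbitrary cells.

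## 5 FINITE PRECISION, AVERAGE GAINS, AND INTERACTION

Throughout this section $\kappa>0$, and $\varepsilon_0$ is decreased if necessary. We first show that the obstruction does not depend on a continuum of types.

**Theorem 5.1 (Incompressibility).** *Restrict types to $\Theta\cap g\mathbb Z^r$, with $g>0$ sufficiently small. Every $\varepsilon_0$-efficient, exactly DSIC mechanism, with lotteries allowed, has $|Z_i|\ge c\,g^{-\kappa}$ for every $i$.*

If $\kappa=r$, the number of labels is a constant fraction of the number of types. For $m\ge3$ outcomes and $b$-bit values in $[0,1]$, each agent must send $(m-1)b-O(1)$ bits. Without incentives, the same welfare guarantee needs a number of bits independent of $b$.

Learned mechanisms are usually evaluated by expected ex-post deviation gain (Dütting et al., 2019). This relaxation does not improve the exponent.

**Proposition 5.2 (Average-case converse).** *Let the type profile have a density bounded away from zero near the origin. There are $\varepsilon_1,c>0$, depending also on this prior, with the following property. If a mechanism with finite alphabets has expected loss at most $\varepsilon_1$ and expected total gain at most $\delta>0$, and $|Z_i|\le K$ for some $i$, then $K\ge c\,\delta^{-\kappa/2}$. The same holds if the mechanism and its encoders are drawn independently of the types, with expectations also taken over that draw.*

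Thus any architecture with a $K$-valued bottleneck and small expected welfare loss has expected gain $\Omega(K^{-2/\kappa})$. Theorem 3.1 attains this rate.

Finally, consider an interactive protocol with deterministic communication, whose transcript determines a lottery and payments. Call it *$\delta$-ex-post truthful* if no agent gains more than $\delta$ by imitating another type while the others follow the protocol.

**Proposition 5.3 (Interactive converse).** *Let an $(\varepsilon_0/2)$-efficient protocol have $N$ possible transcripts. If it is $\delta$-ex-post truthful, with $0<\delta\le\varepsilon_0$, then*

$$\log_2N\ge\frac{\kappa}{4r}\log_2(1/\delta)-O(1).$$

*If instead types lie in $\Theta\cap g\mathbb Z^r$, with $g$ small, and the protocol is exactly ex-post truthful, then $\log_2N\ge\frac{\kappa}{2r}\log_2(1/g)-O(1)$.*

Both bounds are tight up to the leading constant, by Theorem 3.1 and by full revelation with Groves payments. Proofs are in Appendix A.4.

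## 6 LIMITATIONS AND CONCLUSION

The constants depend on the environment and have not been optimized. The model has common features and an interior indifferent type, so it does not cover private-goods auctions. The deterministic exponent is left between $\kappa$ and $r$ when $\kappa<r$ and the features are not binary. We do not treat Bayesian incentives, or protocols whose incentives rely on coins tossed during communication (Rubinstein & Zhao, 2021). Participation and budget constraints are not imposed on the constructions.

Within this model, two dimensions determine the information a mechanism needs. The dimension $r$ governs the cost of making a good decision. The dimension $\kappa$ governs the further cost of truthfulness, and it vanishes exactly when the decision splits into independent binary choices.

## A PROOFS

After changing the monetary unit, we may assume $2B\subset\Theta$.

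### A.1 Proof of Proposition 2.2

The argument is a form of the classical edge criterion for Minkowski summands (Schneider, 2014, §3.2).

*Proof.* Let $\mathcal N$ contain one unit vector from each line spanned by a nonzero feature difference. The function $h$ is linear on each chamber of the arrangement $\{\nu^\perp:\nu\in\mathcal N\}$. The generic points of $\nu^\perp$ are those on no other hyperplane of the arrangement. Put

$$\lambda_\nu:=\min_{a\text{ generic}}\ell_\nu(a),\qquad f(w):=h(w)-\sum_{\nu\in\mathcal N}\lambda_\nu\langle\nu,w\rangle_+ .$$

By (1), crossing to the positive side of $\nu^\perp$ at a generic point $a$ changes $\nabla f$ by $(\ell_\nu(a)-\lambda_\nu)\nu$. This is a nonnegative multiple of $\nu$, and it lies in $U$.

Hence $f$ is convex along every line that crosses the arrangement transversally at generic points. Such lines are dense, so $f$ is convex. Being piecewise linear and positively homogeneous, $f$ is the support function of the convex hull $Q$ of its chamber gradients. Any two chambers are joined by such a line, so $Q$ lies in a translate of $U$. Support functions add under Minkowski sums, giving

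$$P=Q+\sum_\nu[0,\lambda_\nu\nu].$$

Each nonzero $\lambda_\nu\nu$ is an edge vector of $P$. In particular, $\kappa\le\dim U$.

Conversely, let $P=Q'+Z'$ with $Z'$ a zonotope, and let $\nu$ not be parallel to the affine hull of $Q'$. A dense set of generic $a\in\nu^\perp$ exposes a vertex of $Q'$ and is orthogonal only to those generators of $Z'$ that are parallel to $\nu$. Exposed faces add, so for these $a$ the number $\ell_\nu(a)$ is the total length of those generators. Since $\ell_\nu$ is locally constant on generic points, it is constant. Thus every unbalanced direction is parallel to $Q'$, and $\dim Q'\ge\dim U$. □

### A.2 Proofs for Section 4

#### A.2.1 Proof of Lemma 4.1

*Proof.* Write $\Gamma(y)=\Gamma_f(y,q(y))$. Fix a coordinate vector $e$ and $s>0$. At each point of differentiability, both $\partial_ef(y)$ and $\langle q(y),e\rangle$ lie in

$$\left[\frac{f(y)-f(y-se)-\Gamma(y)}s,\ \frac{f(y+se)-f(y)+\Gamma(y)}s\right].$$

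Therefore

$$|\langle q(y)-\nabla f(y),e\rangle|\le\frac{f(y+se)-2f(y)+f(y-se)+2\Gamma(y)}s .$$

The second difference is nonnegative. Its integral along a whole line parallel to $e$ is $s^2$ times the total increase of the slope, so it is at most $s^2\operatorname{diam}P$. Integrating over $B$ and summing over coordinates gives

$$\|q-\nabla f\|_{L^1(B)}\le C\Big(s+\frac1s\int_B\Gamma\Big).$$

Optimizing over $s$ proves the first assertion. Under the additional hypothesis, it gives $\|q-\nabla f\|_1^2\le Ct\|q-\nabla f\|_1$, which proves the second. □

#### A.2.2 A weak-type estimate for mixed derivatives

We use two classical facts (Stein, 1970, Chapter I, Theorem 1, and Chapter II, Theorem 4). Let $M$ be the Hardy–Littlewood maximal operator. Let $k$ be smooth away from $0$, homogeneous of degree $-r$, and of mean zero on the unit sphere. Set

$$T^*F(y):=\sup_{t>0}\Big|\int_{|y-z|>t}k(y-z)F(z)\,dz\Big|.$$

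Then, for $F\in L^1(\mathbb R^r)$ and $\lambda>0$, each of the sets $\{MF>\lambda\}$ and $\{T^*F>\lambda\}$ has measure at most $C\|F\|_1/\lambda$.

The isotropic estimate in the next proof is a case of that of Bouchut & Crippa (2013). Related ideas appear in the strong constancy lemma of Allard (1986) and the anisotropic estimates of Bohun et al. (2016).

**Lemma A.1.** *Let $r\ge2$, let $\nu$ be a unit vector, and let $\tau\perp\nu$ with $|\tau|\le1$. Write $\nabla_\perp$ for the gradient along $\nu^\perp$. For $G\in C_c^\infty(\mathbb R^r)$, $\lambda>0$ and $0<\gamma\le1$, the function $\partial_\tau G$ is $\lambda$-Lipschitz on the complement of a set of measure at most*

$$\frac{C_r}\lambda\Big(\gamma\|\partial_\nu^2G\|_1+\gamma^{-1}\|\nabla_\perp\partial_\tau G\|_1\Big).$$

*Proof.* First suppose that $W$ and a vector field $F$ are smooth and compactly supported, with $\Delta W=\operatorname{div}F$. Then

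$$W(y)=\int\langle J(y-z),F(z)\rangle\,dz,$$

where $J(z)=c_rz/|z|^r$ is the gradient of the fundamental solution. The entries of $DJ$ are kernels of the type above. Let $T^*F$ denote the sum of the corresponding maximal operators applied to the components of $F$.

Fix $y\ne y'$, put $t=|y-y'|$, and split the integral for $W(y')-W(y)$ at $|z-y|=2t$. By summation over dyadic annuli, the inner part is at most

$$C\int_{|z-y|\le2t}\frac{|F(z)|\,dz}{|y-z|^{r-1}}+C\int_{|z-y'|\le3t}\frac{|F(z)|\,dz}{|y'-z|^{r-1}}\le Ct\,\big(MF(y)+MF(y')\big).$$

On the outer part,

$$J(y'-z)-J(y-z)=DJ(y-z)(y'-y)+O\big(t^2|y-z|^{-r-1}\big),$$

which contributes at most $Ct\,(T^*F(y)+MF(y))$. By the weak-type bounds, for every $\lambda'>0$ the function $W$ is $\lambda'$-Lipschitz outside a set of measure $C\|F\|_1/\lambda'$.

Now let $S$ be the linear map that multiplies $\nu$ by $\gamma$ and fixes $\nu^\perp$. Take

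$$W=(\partial_\tau G)\circ S,\qquad F=\big(\gamma^2(\partial_\nu^2G)\,\tau+\nabla_\perp\partial_\tau G\big)\circ S .$$

Derivatives along $\nu^\perp$ commute with composition by $S$. Hence the divergence of the first term of $F$ is $\partial_\nu^2W$, and that of the second is the Laplacian of $W$ along $\nu^\perp$. Thus $\Delta W=\operatorname{div}F$, and

$$\|F\|_1\le\gamma\|\partial_\nu^2G\|_1+\gamma^{-1}\|\nabla_\perp\partial_\tau G\|_1 .$$

Apply the first part with $\lambda'=\gamma\lambda$. The map $S^{-1}$ is $\gamma^{-1}$-Lipschitz, and $S$ multiplies volumes by $\gamma$. So $\partial_\tau G=W\circ S^{-1}$ is $\lambda$-Lipschitz outside a set of measure $C\|F\|_1/\lambda$. □

#### A.2.3 Proof of Theorem 4.2

*Proof.* There is nothing to prove if $\kappa=0$. Let $\kappa>0$, which implies $r\ge2$. We fix $\eta\in(0,1)$ in Step 5. Until then, **all constants are independent of $\eta$, $\sigma$ and $K$.** We may assume $\sigma\le\eta$, since $K\ge1$ covers the other case when $c\le\eta^\kappa$. Subtracting a function of $u$, we also assume $\Psi(u,0)=0$.

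Fix an unbalanced $\nu$ and generic $a,a'\in\nu^\perp$ with $\ell_\nu(a)\ne\ell_\nu(a')$. By scaling, take $|a|,|a'|\le1/2$, and put $\tau=a'-a$. Choose $\rho\le1/4$ so that (1) holds within distance $2\rho$ of $a$, and its analogue holds within distance $2\rho$ of $a'$.

Choose a smooth probability density $\varphi$ supported in $\rho B$ whose marginal along $\nu$ is a positive constant near $0$. Take $0<\rho_0\le\rho/4$ so that this marginal is constant on $[-4\rho_0,4\rho_0]$. Write $D_j=j\rho_0B$ for $j=1,\dots,4$.

**Step 1: two expressions for one statistic of the label.** Define

$$\omega(u):=\int_0^1\varphi(u-a-t\tau)\,dt .$$

Then $\omega\in C_c^\infty(B)$ and $\partial_\tau\omega(u)=\varphi(u-a)-\varphi(u-a')$. Set

$$\begin{aligned}
f_1(y)&:=\int\varphi(u-a)\Psi(u,y)\,du, & f_2(y)&:=\int\varphi(u-a')\Psi(u,y)\,du,\\
f_3(y)&:=\int\partial_\nu\omega(u)\Psi(u,y)\,du, & R(y)&:=\int\partial_\tau\omega(u)\langle\nu,q(u,y)\rangle\,du .
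\end{aligned}$$

The functions $f_1,f_2$ are convex and $C$-Lipschitz, and $f_3$ is a difference of two such functions. The function $R$ depends only on the label of $y$.

For every $y\in B$, integration by parts in $u$ gives

$$\int\partial_\tau\omega\,\langle\nu,\nabla_u\Phi\rangle\,du=\int\partial_\nu\omega\,\langle\tau,\nabla_u\Phi\rangle\,du .$$

The three fields $q$, $\nabla_u\Phi$ and $\nabla_y\Psi$ are pairwise within $2\sigma$ in $L^1$. Consequently,

$$\|R-\partial_\nu(f_1-f_2)\|_{L^1(B)}+\|R-\partial_\tau f_3\|_{L^1(B)}\le C\sigma. \tag{3}$$

**Step 2: comparison with the efficient rule.** Define $f_j^*$ and $R^*$ by the same formulas, using $h(u+y)$ and $q^*$ in place of $\Psi$ and $q$. Since $\|\nabla_y\Psi-q^*\|_1\le2\eta$,

$$\|\nabla(f_j-f_j^*)\|_{L^1(B)}\le C\eta\qquad(j=1,2,3). \tag{4}$$

The field $q^*$ is an exact gradient in each variable, so Step 1 gives $R^*=\partial_\tau f_3^*$. For $y\in D_4$, formula (1) and $a,a'\perp\nu$ give

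$$\begin{aligned}
R^*(y)&=\langle\nu,\xi_a-\xi_{a'}\rangle+\big(\ell_\nu(a)-\ell_\nu(a')\big)\int\varphi(u)\mathbf 1\{\langle\nu,u+y\rangle>0\}\,du\\
&=\alpha+\beta\langle\nu,y\rangle
\end{aligned} \tag{5}$$

for constants $\alpha$ and $\beta\ne0$. Formula (1) also shows that $\partial_ef_1^*$ and $\partial_ef_2^*$ are constant on $D_4$ for every $e\perp\nu$.

**Step 3: transverse derivatives are small.** Put $s:=\sigma/\sqrt\eta\le\sqrt\eta$, and require $\sqrt\eta\le\rho_0$. A bar denotes convolution with a standard even mollifier of radius $s$.

A smooth convex $C$-Lipschitz function satisfies $\int_{D_3}|D^2f|\le C\int_{D_3}\Delta f\le C$, by the divergence theorem. Therefore

$$\|D^2\bar f_j\|_{L^1(D_3)}+\|D^2\bar f_j^*\|_{L^1(D_3)}\le C\qquad(j=1,2,3). \tag{6}$$

This bound is uniform in the mollification radius, so $\nabla f_3$ has total variation at most $C$ in $D_3$. Hence $\|\nabla f_3-\nabla\bar f_3\|_{L^1(D_1)}\le Cs$. With (3) and $\sigma\le s$, this gives

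$$\|R-\partial_\tau\bar f_3\|_{L^1(D_1)}\le Cs. \tag{7}$$

Fix a unit vector $e\perp\nu$ and a nonnegative cutoff $\zeta\in C_c^\infty(D_3)$ equal to one on $D_2$. For $j=1,2$ we have $\partial_e^2\bar f_j\ge0$, and $\partial_e^2\bar f_j^*=0$ on $D_3$. By (4),

$$\int_{D_2}\partial_e^2\bar f_j\le\int\zeta\,\partial_e^2(\bar f_j-\bar f_j^*)=-\int\partial_e\zeta\ \partial_e(\bar f_j-\bar f_j^*)\le C\eta .$$

Convexity gives $|\partial_e\partial_\nu\bar f_j|^2\le(\partial_e^2\bar f_j)(\partial_\nu^2\bar f_j)$. Cauchy–Schwarz and (6) then yield

$$\|\partial_e\partial_\nu\bar f_j\|_{L^1(D_2)}\le C\sqrt\eta\qquad(j=1,2).$$

By (3), the function $\partial_\tau f_3-\partial_\nu(f_1-f_2)$ has norm at most $C\sigma$ in $L^1(B)$. The gradient of its mollification therefore has norm at most $C\sigma/s=C\sqrt\eta$ in $L^1(D_2)$. Summing over an orthonormal basis of $\nu^\perp$, we conclude that

$$\|\nabla_\perp\partial_\tau\bar f_3\|_{L^1(D_2)}\le C\sqrt\eta. \tag{8}$$

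**Step 4: the statistic resolves the direction $\nu$.** Let $H$ be $\bar f_3-\bar f_3^*$ minus its mean on $D_2$. By (4) and Poincaré's inequality,

$$\|H\|_{L^1(D_2)}+\|\nabla H\|_{L^1(D_2)}\le C\eta .$$

An even mollifier preserves affine functions, so $\partial_\tau\bar f_3^*=\alpha+\beta\langle\nu,\cdot\rangle$ on $D_2$. In particular, $\nabla_\perp\partial_\tau\bar f_3^*=0$ there.

Fix $\chi\in C_c^\infty(D_2)$ equal to one on $D_1$, and set $G=\chi H$. The product rule, (6) and (8) give

$$\|\partial_\nu^2G\|_1\le C,\qquad\|\nabla_\perp\partial_\tau G\|_1\le C\sqrt\eta .$$

Apply Lemma A.1 with $\gamma=\eta^{1/4}$ and $\lambda=\eta^{1/8}$. It shows that $\partial_\tau\bar f_3-\beta\langle\nu,\cdot\rangle$ is $\eta^{1/8}$-Lipschitz on $D_1$ outside a set of measure $C\eta^{1/8}$.

By (7) and Markov's inequality, $|R-\partial_\tau\bar f_3|\le\sigma/\eta$ on $D_1$ outside a set of measure $C\sqrt\eta$. Thus, for all $y,y'\in D_1$ outside one set of measure $C\eta^{1/8}$,

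$$\big|R(y)-R(y')-\beta\langle\nu,y-y'\rangle\big|\le\eta^{1/8}|y-y'|+2\sigma/\eta. \tag{9}$$

**Step 5: counting labels.** By Proposition 2.2, $U$ has a basis $\nu_1,\dots,\nu_\kappa$ of unbalanced directions. Carry out Steps 1–4 for each of them, with a common $\rho_0$, obtaining nonzero slopes $\beta_1,\dots,\beta_\kappa$. There is $c_0>0$ such that

$$\max_j|\beta_j\langle\nu_j,w\rangle|\ge c_0|w|\qquad\text{for all }w\in U.$$

Now fix $\eta\le\rho_0^2$ so small that $\eta^{1/8}\le c_0/2$ and the exceptional sets together occupy at most half of $D_1$. Let $A$ be the rest of $D_1$.

Suppose $y,y'\in A$ have the same label and $y-y'\in U$. All $\kappa$ statistics agree at these two points, so (9) gives

$$|y-y'|\le\frac{4\sigma}{c_0\eta}.$$

The part of any one cell that lies in $A$ therefore meets each translate of $U$ in a set of diameter $O(\sigma)$. By Fubini's theorem, it has volume $O(\sigma^\kappa)$. The $K$ cells cover $A$, whose volume is at least $|D_1|/2$. Hence $K\ge c\,\sigma^{-\kappa}$. □

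### A.3 Proofs for Section 3

#### A.3.1 Lower bounds in Theorem 3.1

*Proof.* By symmetry, it suffices to bound $|Z_1|$, which we may assume finite. Fix the types of agents $3,\dots,n$ at $0$.

We first show that efficiency makes cells small. Suppose $\theta,\theta'\in B$ have the same label, and put $w=(\theta-\theta')/2$. Give agent 2 the type $-(\theta+\theta')/2$. The two resulting profiles have total types $w$ and $-w$, and they receive the same allocation. Adding their losses gives $h(w)+h(-w)\le2\varepsilon$. Since $P$ has nonempty interior,

$$|\theta-\theta'|\le C\varepsilon. \tag{10}$$

Next we count labels at this scale. Let $\mu=\Lambda\varepsilon$, where $\Lambda$ is a large constant chosen below, and take $\varepsilon_0\le1/(2\Lambda)$. For a center $\theta^0\in\frac12B$ and $u,y\in B$, let $q(u,y)$ be the allocation at

$$\theta_1=\theta^0+\mu y,\qquad\theta_2=-\theta^0+\mu u .$$

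Let $\Psi(u,\cdot)$ and $\Phi(\cdot,y)$ be the indirect utilities of agents 1 and 2 in these coordinates, divided by $\mu$. They are finite by $\delta$-DSIC and boundedness of $P$, so they are potentials. The gap of $q$ with respect to either one is at most $\delta/\mu$.

By efficiency and homogeneity of $h$, the gap of $q(u,y)$ with respect to $h(u+\cdot)$ is at most $1/\Lambda$. Lemma 4.1 gives $\|q-q^*\|_1\le C\Lambda^{-1/2}$. Fix $\Lambda$ so that this is at most the constant $\eta$ of Theorem 4.2.

Lemma 4.1 also supplies the other two hypotheses of that theorem, with $\sigma=C\sqrt{\delta/\varepsilon}$. Thus at least $c(\varepsilon/\delta)^{\kappa/2}$ labels occur on $\theta^0+\mu B$.

If the mechanism is deterministic, then $q$ and the gradients of both potentials lie in the finite set $\psi(\mathcal X)$ almost everywhere. Where $q$ equals the gradient, the gap is zero. Elsewhere their distance is bounded below by a positive constant. The second part of Lemma 4.1 therefore applies with $t=C\delta/\mu$. This gives $\sigma=C\delta/\varepsilon$, and at least $c(\varepsilon/\delta)^\kappa$ labels on $\theta^0+\mu B$.

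Finally, choose $c\varepsilon^{-r}$ centers in $\frac12B$ with pairwise distances greater than $2\mu+C\varepsilon$. By (10), their balls use disjoint sets of labels. Summing over the centers proves both lower bounds. □

#### A.3.2 Upper bounds in Theorem 3.1

*Proof.* It suffices to obtain loss $O(\varepsilon)$ and gain $O(\delta)$, and then divide both parameters by a constant. Write $P=Q+\sum_k[0,d_k]$ as in Proposition 2.2. Let $\pi$ be the orthogonal projection onto $U$, and put $s=\sqrt{\varepsilon\delta}\le\varepsilon$.

**Labels.** Agent $i$ sends a point $w_i$ nearest to $\pi\theta_i$ in a cubic lattice of mesh $s$ in $U$. She also sends the integers

$$b_{ik}=\lfloor\langle\theta_i,d_k\rangle/\varepsilon\rfloor .$$

Her alphabet consists of the tuples that arise from types in $\Theta$. Cover $\Theta$ by $O(s^{-\kappa}\varepsilon^{-(r-\kappa)})$ boxes with sides $s$ along $U$ and $\varepsilon$ along $U^\perp$. Only $O(1)$ labels occur on each box, so

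$$|Z_i|=O\big(\varepsilon^{-r}(\varepsilon/s)^\kappa\big).$$

**Mechanism.** Let $I_k=\mathbf 1\{\sum_jb_{jk}\ge0\}$. Let $q_0$ maximize

$$L(\xi):=\Big\langle\sum_jw_j,\xi\Big\rangle-\frac\varepsilon2|\xi|^2$$

over $\xi\in Q$. Set

$$q=q_0+\sum_kI_kd_k\in P,\qquad p_i=\frac\varepsilon2|q_0|^2-\sum_{j\ne i}\langle w_j,q_0\rangle-\varepsilon\sum_kI_k\sum_{j\ne i}b_{jk}.$$

**Incentives.** Segment $k$ contributes

$$I_k\Big(\langle\theta_i,d_k\rangle+\varepsilon\sum_{j\ne i}b_{jk}\Big)$$

to agent $i$'s utility. Because the $b_{jk}$ are integers, her prescribed label makes $I_k=1$ exactly when the bracket is nonnegative. No deviation improves this term.

The rest of her utility is $L(q_0)+\langle\theta_i-w_i,q_0\rangle$, where $L$ and $w_i$ refer to her prescribed label. Suppose a deviation changes $q_0$ to $q_0'$. Since $q_0'-q_0\in U$ and $L$ is $\varepsilon$-strongly concave, she gains at most

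$$\langle\pi\theta_i-w_i,q_0'-q_0\rangle-\frac\varepsilon2|q_0'-q_0|^2\le\frac{|\pi\theta_i-w_i|^2}{2\varepsilon}\le C\delta .$$

**Welfare.** The loss is the sum of the losses on the Minkowski summands. Each segment loses at most $n\varepsilon$. On $Q$, rounding loses $O(s)$ and regularization loses $O(\varepsilon)$. This proves the upper bound for lotteries.

**Deterministic mechanisms.** Take $s=\delta$, remove the quadratic terms, and choose $q_0$ to be a maximizing vertex of $Q$. The same calculation gives gain $O(\delta)$, loss $O(\varepsilon)$, and $O(\varepsilon^{-r}(\varepsilon/\delta)^\kappa)$ labels. It remains to ensure that $q\in\psi(\mathcal X)$.

If $\kappa=r$, use $Q=P$ with no segments and a lattice in all of $\mathbb R^r$. This is PCP's surrogate Groves mechanism, which uses $O(\delta^{-r})$ labels in every environment.

If the features are binary, express the decomposition in the 0/1 coordinates. Each edge vector $d_k$ has entries in $\{0,\pm1\}$. Coordinate widths add under Minkowski sums, and $P$ has width at most one in each coordinate. Hence each coordinate varies in at most one summand. So $P$ is, up to translation, the Cartesian product of its summands. A sum of their vertices is then a vertex of $P$, and it belongs to $\psi(\mathcal X)$. □

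#### A.3.3 Proof of Corollary 3.2

*Proof.* If $\kappa=0$, then $Q$ is a point. The construction above is then exactly DSIC and uses $O(\varepsilon^{-r})$ labels. Inequality (10) gives the matching lower bound. If $\kappa>0$, an exactly DSIC mechanism satisfies the per-agent lower bound in (2) for every $\delta\in(0,\varepsilon]$. Let $\delta\downarrow0$. □

### A.4 Proofs for Section 5

#### A.4.1 Proof of Theorem 5.1

*Proof.* Fix agents $3,\dots,n$ at $0$. For $y\in B$, let $\hat y$ be a nearest grid point, with a fixed tie-breaking rule. It lies in $\Theta$ when $g$ is small. Let $q(u,y)$ be the allocation at $\theta_1=\hat y$ and $\theta_2=\hat u$.

Its loss at the unrounded profile is at most $\varepsilon_0+Cg$. By Lemma 4.1, $\|q-q^*\|_1\le\eta$ when $\varepsilon_0$ and $g$ are small.

Fix $u$ and let $f$ be agent 1's indirect utility. Exact DSIC makes $q=q(u,y)$ a subgradient of $f$ at $\hat y$. Therefore, for almost every $y$,

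$$\Gamma_f(y,q)=f(y)-f(\hat y)-\langle q,y-\hat y\rangle\le\langle\nabla f(y)-q,\,y-\hat y\rangle\le Cg\,|\nabla f(y)-q| .$$

Lemma 4.1 gives $\|q(u,\cdot)-\nabla f\|_{L^1(B)}\le Cg$. The same argument applies to agent 2. Theorem 4.2 with $\sigma=Cg$ yields $|Z_1|\ge cg^{-\kappa}$. The other agents are treated symmetrically. □

#### A.4.2 Proof of Proposition 5.2

*Proof.* Take $i=1$. Choose $\mu>0$ so that the density is bounded away from zero on $(2\mu B)^n$. Consider the profiles

$$\theta_1=\mu y,\qquad\theta_2=\mu u-\sum_{j\ge3}\theta_j,\qquad u,y\in B,\qquad|\theta_j|<\mu/n\ \ (j\ge3).$$

They lie in $(2\mu B)^n$ and have total type $\mu(u+y)$. The change of variables has constant Jacobian.

By Markov's inequality, we can fix $\theta_3,\dots,\theta_n$, and the random draw if there is one, so that two bounds hold together. The integral of the loss over $B\times B$ is at most $C\varepsilon_1$, and the integral of the total gain is at most $C\delta$.

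Let $\Psi,\Phi$ be the indirect utilities of agents 1 and 2 in these coordinates, divided by $\mu$. Apply Lemma 4.1 in one variable and Cauchy–Schwarz in the other. This gives

$$\|q-q^*\|_1\le C\sqrt{\varepsilon_1},\qquad\|q-\nabla_u\Phi\|_1+\|q-\nabla_y\Psi\|_1\le C\sqrt\delta .$$

For sufficiently small $\varepsilon_1$, Theorem 4.2 gives $K\ge c\,\delta^{-\kappa/2}$. □

#### A.4.3 Proof of Proposition 5.3

*Proof.* Let transcript $t$ produce allocation $q_t$ and payments $p_{i,t}$. Label type $\theta_i$ by the truth values of the $N^2$ affine inequalities

$$\langle\theta_i,q_{t'}-q_t\rangle-p_{i,t'}+p_{i,t}\le\delta, \tag{11}$$

together with its cell in a fixed finite Borel partition of $\Theta$ into sets of small diameter. An arrangement of $N^2$ hyperplanes in $\mathbb R^r$ has $O(N^{2r})$ faces, so $O(N^{2r})$ labels occur.

Choose a representative type for each label that occurs. Define a mechanism by running the protocol on the representatives of the reported labels.

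Fix the other agents' labels. Let $t$ result from agent $i$'s prescribed label and $t'$ from a deviation. Ex-post truthfulness gives (11) for her representative. Her true type has the same label, so it also satisfies (11). The mechanism is therefore $\delta$-DSIC.

The loss of a fixed allocation is Lipschitz in the type profile, uniformly over $P$. A sufficiently fine fixed partition thus makes the mechanism $\varepsilon_0$-efficient. Theorem 3.1 now gives $N^{2r}\ge c\,\delta^{-\kappa/2}$.

For grid types, the same construction with $\delta=0$ and Theorem 5.1 give $N^{2r}\ge c\,g^{-\kappa}$. Taking logarithms proves both claims. □
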